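# Injective neural operators: Hölder stability and invariance of domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operators serve as generators and as surrogate forward maps, and in both roles one wants the equation $G(u)=f$ to be well posed. In infinite dimensions, uniqueness usually says nothing about stability or existence. We prove that it controls both for neural operators with finite-rank kernels, of any depth and width. First, every injective Fourier neural operator with a standard activation, such as ReLU or GELU, is Hölder stable on $L^\infty$-bounded sets. These sets are not compact, and the inputs need not be smooth. The proof rests on a new Łojasiewicz inequality for integral functionals. Next, we prove invariance of domain. An injective finite-rank network cannot reduce the number of channels. With ReLU activation and equal channel numbers, it is an open map, and it is bijective if it is norm-coercive. In the Fourier case it is also Hölder stable on every ball of $L^2$. Finally, we approximate its inverse uniformly on the image of each ball by neural operators of fixed depth. Examples show that the finite-rank hypothesis cannot be dropped and that the Hölder exponent can be arbitrarily small.

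## 1 Introduction

This work connects two subjects: injective networks, and the well-posedness of nonlinear equations in function spaces. Neural operators (Li et al., 2021; Kovachki et al., 2023) learn maps between such spaces. When a neural operator $G$ is used as a decoder or a forward model, one must solve $G(u)=f$, and Hadamard's three questions arise. Is the solution unique, does it depend continuously on $f$, and does it exist? Furuya et al. (2023) initiated the study of the first and third questions.

For networks on $\mathbb R^n$, uniqueness goes a long way. By the Łojasiewicz inequality, an injective network with analytic or piecewise affine activations has a Hölder inverse on compact sets. By Brouwer's theorem, it cannot lower the dimension, and it is open when the dimensions agree. These facts depend on local compactness, and they all fail on $L^2(D)$. The heat operator is injective, but its inverse is discontinuous and its range has empty interior. The Hilbert's hotel construction of Furuya et al. (2023) gives injective neural operators with fewer output channels than input channels.

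We recover the three facts for kernels of finite rank, such as those of a Fourier neural operator. Such a network is still an infinite-dimensional map: its pointwise terms act on all frequencies, and its activations mix them. In general it is not a compact perturbation of a linear operator. Our substitute for compactness is Lyapunov's convexity theorem.

### 1.1 Our contribution

The following results hold at every depth and width, with no invertibility assumption on any layer.

**(A)** We show that uniqueness implies stability. If a Fourier neural operator is injective on an $L^\infty$ ball, then $\|u-v\|_{L^2}\le C\|G(u)-G(v)\|_{L^2}^{\alpha}$ on that ball (Theorem 1). Up to the discretization error, the estimate holds uniformly over all grids (Corollary 1).

**(B)** We show that uniqueness implies local existence. An injective finite-rank ReLU neural operator from $L^2(D)^n$ to itself is a homeomorphism onto an open set, and is onto if it is norm-coercive. In the Fourier case, the Hölder estimate extends to all $L^2$ balls (Theorem 2). Injective finite-rank networks with $n$ input and $m$ output channels do not exist for $m<n$, and are universal approximators for $m\ge n$.

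**(C)** We construct the inverse of the ReLU networks in (B) as a uniform limit of neural operators of fixed depth, built from the same basis functions (Theorem 3).

### 1.2 Related works

Injective ReLU networks on Euclidean spaces were studied by Puthawala et al. (2022). Alberti et al. (2022) gave sufficient conditions for the injectivity of generators with values in a function space.

For neural operators, Furuya et al. (2023) characterized injective layers and proved injective universality. Their finite-rank approximants are injective on a finite-dimensional subspace, whereas we consider injectivity on the function space itself. For layers $\sigma(Wu+K(u))$ with $W$ invertible, they obtained surjectivity from compactness and coercivity, and bijectivity from a contraction condition. They also approximated the inverse of a layer on compact sets when $D$ is an interval. Furuya et al. (2024) factored and inverted $C^1$ layers of the form identity plus compact, under a bi-Lipschitz assumption. In our main theorems, stability is a conclusion.

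The closest result to Theorem 1 is due to Cârstea (2026), who derives Hölder stability from exact uniqueness for analytic inverse problems. There the unknown lies in a compact finite-dimensional set, and the classical Łojasiewicz inequality applies. Here the unknown is an arbitrary bounded measurable function.

We use the convexity theorems of Lyapunov and Aumann (Aumann, 1965; Balder, 2000), integration of subanalytic functions (Comte et al., 2000; Cluckers and Miller, 2011), and transseries (van den Dries et al., 1997, 2001). The rounding to a subfield in Appendix A is modeled on the standard part maps of van den Dries and Lewenberg (1995). The degree argument in Proposition 2 follows the Galerkin method of Browder and Petryshyn (1969).

### 1.3 Networks considered and notation

Let $D\subset\mathbb R^d$ be bounded and open, with Lebesgue measure $dx$ normalized to total mass one. We write $\|\cdot\|$ for the $L^2$ norm and $\|u\|_1=\int_D|u|_1\,dx$, where $|\cdot|_1$ is the $\ell^1$ norm. For $R>0$ and a nonempty compact $Z\subset\mathbb R^n$, set
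$$\mathcal B_R=\{u:\|u\|\le R\},\qquad \mathcal U_Z=\{u\in L^2(D)^n: u(x)\in Z\text{ a.e.}\}.$$
The constant $C$ may change from line to line. "Subanalytic" always means globally subanalytic. This class contains the semialgebraic functions, and the restrictions to a compact box of functions analytic near it.

**Definition 1 (Neural operators).** A *neural operator* $G:L^2(D)^n\to L^2(D)^m$ is a map $G(u)=v_L$, where
$$v_0=u,\qquad v_\ell=\sigma_\ell(W_\ell v_{\ell-1}+K_\ell v_{\ell-1}+b_\ell)\in L^2(D)^{d_\ell},\quad \ell=1,\dots,L.$$
Here $W_\ell$ is a constant matrix, $K_\ell$ is an integral operator with an $L^2$ kernel, and $b_\ell\in L^2(D)^{d_\ell}$. The map $\sigma_\ell$ applies a Lipschitz activation to each channel. Activations may differ between channels and may be the identity, so lifting, projection and skip connections are included. We say that $G$ is

- *finite-rank* if each $K_\ell$ is a finite sum $K_\ell v=\sum_j\langle q_{\ell j},v\rangle\,p_{\ell j}$ with $p_{\ell j},q_{\ell j}\in L^2$;
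- *piecewise affine* if each activation is piecewise affine with finitely many pieces;
- *tame* if it is finite-rank, $D$ is subanalytic, the functions $p_{\ell j},q_{\ell j},b_\ell$ are bounded and subanalytic, and each activation is subanalytic on every compact interval.

Fourier neural operators on $(0,1)^d$ with polynomial or trigonometric polynomial biases are tame. The activation may be ReLU, leaky ReLU, GELU, ELU, softplus, sigmoid or $\tanh$.

**Definition 2.** The map $G$ is *stable* on a set $\mathcal U$ if, for $u_k,v_k\in\mathcal U$, the convergence $\|G(u_k)-G(v_k)\|\to0$ implies $\|u_k-v_k\|\to0$. It is *norm-coercive* if $\|G(u)\|\to\infty$ as $\|u\|\to\infty$.

## 2 Injectivity implies Hölder stability

In this section we first separate the pointwise and nonlocal parts of a network. This turns the equation $G(u)=G(v)$ into finitely many integral constraints. We then give an error bound for such constraints and deduce stability.

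### 2.1 The pointwise network

Let $M=d_1+\dots+d_L$. For $z\in\mathbb R^n$ and $\beta=(\beta_1,\dots,\beta_L)\in\mathbb R^M$, define
$$z_0=z,\qquad z_\ell(z,\beta)=\sigma_\ell(W_\ell z_{\ell-1}+\beta_\ell),\qquad g(z,\beta)=z_L(z,\beta).$$
Thus $g$ is the ordinary network with weights $W_\ell$ and biases $\beta$. With $B(u)=(K_\ell v_{\ell-1}+b_\ell)_\ell$ we have
$$G(u)(x)=g\big(u(x),B(u)(x)\big). \tag{2.1}$$
The maps $g$, $B$ and $G$ are Lipschitz. Since the $K_\ell$ are compact, $B$ maps bounded sets to precompact sets.

If $G$ is finite-rank, collect the numbers $\langle q_{\ell j},v_{\ell-1}\rangle$ in a vector $\mathbf c(u)\in\mathbb R^r$. For $c\in\mathbb R^r$ put
$$\beta_c(x)=\Big(b_\ell(x)+\sum_jc_{\ell j}p_{\ell j}(x)\Big)_\ell,\qquad \psi(x,z,c)=\Big(q_{\ell j}(x)\cdot z_{\ell-1}(z,\beta_c(x))\Big)_{\ell,j}.$$
Then $B(u)=\beta_{\mathbf c(u)}$. The $\ell$-th block of $\psi$ depends only on the first $\ell-1$ blocks of $c$. Induction on $\ell$ therefore gives
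$$c=\mathbf c(u)\iff c=\int_D\psi(x,u(x),c)\,dx. \tag{2.2}$$

### 2.2 A Łojasiewicz inequality for integral functionals

**Proposition 1.** Let $D$ be subanalytic, let $Y$ be a nonempty compact subanalytic set, and let $P$ be a polynomial on a compact box $\Theta$. Let $a:D\times Y\times\Theta\to\mathbb R^k$ be bounded and subanalytic, continuous in $y$, and Lipschitz in $\theta$ uniformly in $(x,y)$. Assume that, for all $\theta\in\Theta$ and all measurable $w:D\to Y$,
$$\int_Da(x,w(x),\theta)\,dx=0\quad\Longrightarrow\quad P(\theta)=0 .$$
Then there are an integer $N\ge1$ and $C>0$ such that, for all such $\theta$ and $w$,
$$|P(\theta)|^N\le C\,\Big|\int_Da(x,w(x),\theta)\,dx\Big| .$$

The proof is in Appendix A.2. Minimizing over $w$ leaves a function of $\theta$ alone, but the classical inequality does not apply to it. Integration introduces logarithms, and continuous functions defined by formulas with logarithms can vanish to infinite order. We exclude this using the Lipschitz dependence on $\theta$ and the convexity of the set of attainable integrals.

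### 2.3 The stability theorem

**Theorem 1.** Let $G:L^2(D)^n\to L^2(D)^m$ be a tame neural operator, and let $Z\subset\mathbb R^n$ be compact and subanalytic. If $G$ is injective on $\mathcal U_Z$, then there are $C>0$ and $\alpha\in(0,1]$ such that
$$\|u-v\|\le C\,\|G(u)-G(v)\|^\alpha,\qquad u,v\in\mathcal U_Z. \tag{2.3}$$

The proof is in Appendix A.3. The set $Z$ may be a box, describing coefficients between fixed bounds. It may also be finite, describing multiphase media with arbitrary interfaces.

The theorem gives continuum injectivity a meaning on grids. Let $D=(0,1)^d$, let $1/h$ be a positive integer, and let $V_h$ be the space of step functions on the grid of mesh $h$. Define $G_h$ by replacing $p_{\ell j},q_{\ell j},b_\ell$ with their step interpolants. On $V_h^n$, the map $G_h$ evaluates the network by Riemann sums.

**Corollary 1.** In this setting, let $G$ be tame with Lipschitz $p_{\ell j},q_{\ell j},b_\ell$, and let $Z$ be compact and subanalytic. Then $G$ is injective on $\mathcal U_Z$ if and only if there are $C,\alpha>0$, independent of $h$, such that
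$$\|u-v\|\le C\big(\|G_h(u)-G_h(v)\|+h\big)^\alpha,\qquad u,v\in\mathcal U_Z\cap V_h^n .$$

*Proof.* The kernels and biases change by $O(h)$, so $\|G_h(u)-G(u)\|\le Ch$ on $\mathcal U_Z$. One direction now follows from (2.3). For the other, approximate $u,v\in\mathcal U_Z$ by $Z$-valued step functions and let $h\to0$. ∎

**Example 1.** Let $D=(0,1)$, $\bar u=\int_Du\,dx$, and
$$G(u)=u-\bar u+\varphi(\bar u),\qquad \varphi(s)=\int_0^1q(y)\big[\operatorname{ReLU}(s-y)-\operatorname{ReLU}(-s-y)\big]\,dy,$$
where $q>0$ is bounded. This is a finite-rank ReLU neural operator. It is bijective because $\varphi$ is a bijection of $\mathbb R$.

For $q(y)=y^j$ it is tame, and $\varphi(s)$ is a multiple of $s^{j+2}$ on $[0,1]$. Hence $\alpha\le1/(j+2)$. For the smooth weight $q(y)=e^{-1/y}$ we have $\varphi(s)\le e^{-1/s}$ on $(0,1]$, and (2.3) fails for every $\alpha$. So tameness cannot be replaced by smoothness of the kernels.

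## 3 From injectivity to bijectivity

We now turn to existence. We first show that stability implies existence for arbitrary kernels, and then derive the required stability from injectivity in the finite-rank case.

### 3.1 Stable networks with arbitrary kernels

By (2.1), a neural operator almost preserves the space of step functions on a fine partition, uniformly on bounded sets. This makes finite-dimensional degree theory available.

**Proposition 2.** Let $G:L^2(D)^n\to L^2(D)^m$ be any neural operator.

1. If $G$ is stable on $\mathcal U_Z$ for $Z=[-1,1]^n$, then $m\ge n$.
2. If $m=n$ and $G$ is stable on every $\mathcal B_R$, then $G$ is open. If $G$ is also norm-coercive, it is a homeomorphism of $L^2(D)^n$.

The proof is in Appendix B.1. In particular, when $m=n$, a bound $\|G(u)-G(v)\|\ge\kappa\|u-v\|$ with $\kappa>0$ forces surjectivity.

### 3.2 Invariance of domain

The next result says that finitely many nonlocal measurements cannot compensate for a non-injective pointwise network.

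**Proposition 3.** Let $G:L^2(D)^n\to L^2(D)^n$ be finite-rank, piecewise affine and injective. There is $\kappa>0$ such that, for every $u$ and almost every $x$, the map $g(\cdot,B(u)(x))$ is a bijection of $\mathbb R^n$ with a $\kappa^{-1}$-Lipschitz inverse. Consequently,
$$\|u-v\|\le C\big(\|G(u)-G(v)\|+|\mathbf c(u)-\mathbf c(v)|\big),\qquad u,v\in L^2(D)^n. \tag{3.1}$$

The proof is in Appendix B.3.

**Theorem 2 (Invariance of domain).** Let $G:L^2(D)^n\to L^2(D)^m$ be an injective finite-rank neural operator. Then $m\ge n$. If $m=n$ and $G$ is piecewise affine, the following hold.

1. $G$ is stable on every $\mathcal B_R$ and is a homeomorphism onto an open subset of $L^2(D)^n$.
2. If $G$ is norm-coercive, it is bijective.
3. If $G$ is tame, then for every $R$ there are $C,\alpha>0$ such that
$$\|u-v\|\le C\|G(u)-G(v)\|^\alpha,\qquad u,v\in\mathcal B_R .$$

The proof is in Appendix B.4. The following examples, all on $D=(0,1)$, show the role of the hypotheses.

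**Example 2 (Infinite rank).** Let $K$ be the periodic heat operator at time one, and set
$$G(u)=\operatorname{ReLU}(u-1)-\operatorname{ReLU}(-u-1)+Ku.$$
This map is continuous and strictly monotone, and $\langle G(u),u\rangle\ge\|u\|^2-\|u\|$. By the Browder–Minty theorem it is bijective. However, $G(\sin2\pi kx)=e^{-4\pi^2k^2}\sin2\pi kx\to0$. So for infinite-rank kernels, even existence and uniqueness together do not imply stability or openness.

**Example 3 (Coercivity).** In Example 1, take instead
$$\varphi(s)=s-\int_0^1\big[\operatorname{ReLU}(s+\log y)-\operatorname{ReLU}(-s+\log y)\big]\,dy=\operatorname{sign}(s)\,(1-e^{-|s|}).$$
Then $G$ is finite-rank and injective, and its range is the proper open set $\{f:|\bar f|<1\}$.

**Example 4 (Activation).** The map $u\mapsto\tanh u$ is tame and injective, but its range has empty interior in $L^2(D)$.

### 3.3 Universal approximation

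The condition $m\ge n$ is the only obstruction to universality.

**Proposition 4.** Let $m\ge n$, let $G^+:L^2(D)^n\to L^2(D)^m$ be continuous, let $\mathcal K\subset L^2(D)^n$ be compact, and let $\varepsilon>0$. There is a finite-rank, piecewise affine neural operator $G$, injective on all of $L^2(D)^n$, with $\sup_{u\in\mathcal K}\|G(u)-G^+(u)\|\le\varepsilon$. It can be chosen bijective if $m=n$, and tame if $D=(0,1)^d$.

The proof, in Appendix B.5, uses an additive coupling (Dinh et al., 2014) with high frequencies as padding.

## 4 Construction of the inverse

We next invert the networks of Theorem 2 by neural operators. The usual universal approximation theorems do not apply, because $G(\mathcal B_R)$ is not compact. The construction has three steps.

- We represent the inverse of the pointwise network exactly by a ReLU network. This recovers $u$ from $G(u)$ once $\mathbf c(u)$ is known.
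- We try finitely many candidates for $\mathbf c(u)$ in parallel and test each for self-consistency. By stability, every candidate that passes is accurate.
- We average the candidates that pass and apply the pointwise inverse once more.

**Theorem 3.** Let $G:L^2(D)^n\to L^2(D)^n$ be finite-rank, piecewise affine and injective. There is an integer $L'$ with the following property. For all $R,\varepsilon>0$, some finite-rank, piecewise affine neural operator $H$ of depth $L'$ satisfies
$$\sup_{u\in\mathcal B_R}\|H(G(u))-u\|\le\varepsilon .$$
The kernel factors and biases of $H$ are linear combinations of $1$ and the components of $p_{\ell j},q_{\ell j},b_\ell$.

The proof is in Appendix C.

**Corollary 2.** For a finite-rank, piecewise affine $G:L^2(D)^n\to L^2(D)^n$, the following are equivalent.

1. $G$ is injective and norm-coercive.
2. $G$ is bijective, and $G^{-1}$ is a limit of neural operators, uniformly on bounded sets.

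*Proof.* Norm-coercivity means that preimages of bounded sets are bounded. So (1) implies (2) by Theorems 2 and 3. Conversely, a limit as in (2) is bounded on bounded sets. ∎

## 5 Discussion

In inverse problems, conditional stability is usually obtained by confining the unknown to a compact set through a smoothness prior. For an injective Fourier neural operator, pointwise bounds suffice. Two admissible inputs that fit the same data to within $\delta$ differ by $O(\delta^\alpha)$, however much they oscillate. Such a surrogate therefore cannot be severely ill posed, even when the physical forward map is.

For generative models, Theorem 2 shows that the Hilbert's hotel construction needs kernels of infinite rank. It also shows that an injective finite-rank ReLU decoder with equal channel numbers generates a full neighborhood of each of its outputs.

The results have limitations. The constants $C$ and $\alpha$ are not effective, and we give no bound on the width in Theorem 3. We do not provide a test for injectivity. Softmax attention, whose kernel depends nonlinearly on the input, is not covered.

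## 6 Conclusion

For finite-rank neural operators, injectivity has much the same consequences as in finite dimensions. It gives Hölder stability for tame networks and rules out a reduction in the number of channels. For piecewise affine networks with equal channel numbers, it gives an open range and an inverse that neural operators approximate uniformly. A natural next step is to bound the Hölder exponent in terms of the architecture.

# Appendix

## A Details of Section 2

### A.1 Preliminaries

We use four known results.

**(F1)** (Aumann, 1965.) Let $Y$ be a nonempty compact subset of a Euclidean space. Let $a:D\times Y\to\mathbb R^k$ be bounded, measurable in $x$ and continuous in $y$. The integrals $\int_Da(x,w(x))\,dx$, over all measurable $w:D\to Y$, form a compact convex set. Its support function is $\lambda\mapsto\int_D\max_{y\in Y}\lambda\cdot a(x,y)\,dx$.

**(F2)** (van den Dries et al., 1994.) The subanalytic sets are those definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions. In particular, maxima and limits in subanalytic families are subanalytic. Every subanalytic function is, on each of finitely many subanalytic pieces, a composition of real constants, field operations, roots and restricted analytic functions. The larger structure $\mathbb R_{\rm an,exp}$ is o-minimal: its definable subsets of $\mathbb R$ are finite unions of points and intervals.

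**(F3)** (Cluckers and Miller, 2011, Theorem 1.3 and Proposition 1.5.) Call a function *constructible* if it is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. If $f(x,\theta)$ is subanalytic and integrable in $x$ for each $\theta$, then $\int f(x,\theta)\,dx$ is constructible. If $E(\theta,y)$ is constructible and tends to $0$ as $y\to\infty$ for each $\theta$, then there are $\gamma>0$ and a subanalytic function $y_0(\theta)\ge1$ such that $|E(\theta,y)|\le y^{-\gamma}$ for $y>y_0(\theta)$. We may take $\gamma$ rational.

**(F4)** (van den Dries et al., 1997, 2001.) The ordered field $\mathbb T$ of logarithmic-exponential series is an elementary extension of $\mathbb R_{\rm an,exp}$. Thus definable sets and functions extend to $\mathbb T$, and first-order statements about them remain true. We call this *transfer*.

The elements of $\mathbb T$ are formal real series in an ordered divisible group of monomials, which contains a positive infinitesimal $t$. The sign of a series is that of its leading coefficient, and truncations of elements of $\mathbb T$ belong to $\mathbb T$. Restricted analytic functions are evaluated by Taylor expansion at the nearest real point. The logarithm of a monomial is a series all of whose monomials are greater than $1$.

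Let $\Gamma$ be the divisible group of monomials that lie between $t^N$ and $t^{-N}$ for some $N\in\mathbb N$. Define
$$\mathbb F=\{f\in\mathbb T:\text{all monomials of }f\text{ lie in }\Gamma\},\qquad \mathfrak m=\{f\in\mathbb T:|f|\le t^N\text{ for all }N\in\mathbb N\}.$$

**Lemma 1.**

1. $\mathbb F$ is a field containing $\mathbb R$ and $t$. A constructible function takes values in $\mathbb F$ at points with coordinates in $\mathbb F$.
2. Each nonzero $f\in\mathbb F$ satisfies $t^N\le|f|\le t^{-N}$ for some $N$. Hence $\mathbb F\mathfrak m\subset\mathfrak m$, and an element of $\mathbb F$ bounded below by an element of $\mathfrak m$ is nonnegative.
3. Every element of $\mathbb T$ bounded in absolute value by a real number lies in $\mathbb F+\mathfrak m$.

*Proof.* Part 2 follows by considering the leading monomial. For part 3, truncate the series before its first monomial below $\Gamma$.

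For part 1, note that $\mathbb F$ is a ring, and that a power series in infinitesimal elements of $\mathbb F$ has all its monomials in $\Gamma$. So $\mathbb F$ is closed under restricted analytic functions. A positive element of $\mathbb F$ has the form $c\,\mathfrak g(1+\epsilon)$, with $c>0$ real, $\mathfrak g\in\Gamma$, and $\epsilon\in\mathbb F$ infinitesimal. Its inverse and its roots therefore lie in $\mathbb F$.

Its logarithm is $\log c+\log\mathfrak g+\log(1+\epsilon)$. We have $|\log\mathfrak g|\le N\log(1/t)\le1/t$, so by (F4) all monomials of $\log\mathfrak g$ lie between $1$ and $1/t$. Thus $\mathbb F$ is closed under logarithms. The claim now follows from (F2). ∎

The next lemma shows that nonnegativity of certain convex functions can be tested on $\mathbb F$.

**Lemma 2.** Let $\phi:D\times X\times\mathbb R^k\to\mathbb R$ be subanalytic. Suppose that $\phi(x,\theta,\cdot)$ is convex, positively homogeneous and Lipschitz, with a uniform Lipschitz constant. Put $\Phi(\theta,\lambda)=\int_D\phi(x,\theta,\lambda)\,dx$. Let $\theta$ be a point of the extension of $X$ with coordinates in $\mathbb F$. If $\Phi(\theta,\cdot)\ge0$ on $\mathbb F^k$, then $\Phi(\theta,\cdot)\ge0$ on $\mathbb T^k$.

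*Proof.* We use induction on $k$, for all $X$ and $\phi$ at once. The case $k=0$ is trivial.

First work over $\mathbb R$. The directional derivative
$$\phi'(x,\theta,\lambda;\nu)=\lim_{y\to\infty}y\big[\phi(x,\theta,\lambda+\nu/y)-\phi(x,\theta,\lambda)\big]$$
is subanalytic. In $\nu$ it is again convex, positively homogeneous and uniformly Lipschitz. Let $\Phi'$ be its integral over $D$. By (F3), both $\Phi$ and $\Phi'$ are constructible. Convexity gives
$$\Phi(\theta,\lambda+\nu)\ge\Phi(\theta,\lambda)+\Phi'(\theta,\lambda;\nu). \tag{A.1}$$
By dominated convergence, the difference quotients of $\Phi$ converge to $\Phi'$. The decay estimate in (F3) then gives
$$\Phi'(\theta,\lambda;\nu)\ge y\big[\Phi(\theta,\lambda+\nu/y)-\Phi(\theta,\lambda)\big]-y^{-\gamma},\qquad y>y_0(\theta,\lambda,\nu), \tag{A.2}$$
with $y_0$ subanalytic. Both inequalities transfer to $\mathbb T$.

Now let $\theta$ be as in the statement and let $\lambda\in\mathbb T^k\setminus\{0\}$. By homogeneity and a permutation of coordinates, we may assume that $|\lambda_i|\le1$ for all $i$ and that $\lambda_k=\pm1$. By Lemma 1,
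$$\lambda=\lambda^0+\nu,\qquad\lambda^0\in\mathbb F^k,\quad\nu\in\mathfrak m^{k-1}\times\{0\}.$$
The value $\Phi(\theta,\lambda^0)$ is a nonnegative element of $\mathbb F$. If it is positive, it exceeds every element of $\mathfrak m$, so $\Phi(\theta,\lambda)\ge\Phi(\theta,\lambda^0)-C|\nu|>0$.

Suppose instead that $\Phi(\theta,\lambda^0)=0$. Let $\nu'\in\mathbb F^{k-1}\times\{0\}$. Since $y_0(\theta,\lambda^0,\nu')\in\mathbb F$, we may take $y=t^{-N}$ in (A.2) for all large $N$. The point $\lambda^0+t^N\nu'$ lies in $\mathbb F^k$, where $\Phi(\theta,\cdot)\ge0$. Therefore
$$\Phi'(\theta,\lambda^0;\nu')\ge-t^{N\gamma}\quad\text{for all large }N.$$
The left side belongs to $\mathbb F$, so it is nonnegative.

Apply the induction hypothesis to $\phi'$, restricted to directions in $\mathbb R^{k-1}\times\{0\}$, at the parameter $(\theta,\lambda^0)$. It gives $\Phi'(\theta,\lambda^0;\nu)\ge0$. By (A.1), $\Phi(\theta,\lambda)\ge0$. ∎

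### A.2 Proof of Proposition 1

We may assume that $P$ does not vanish identically on $\Theta$. Set
$$\Delta(\theta)=\min_w\Big|\int_Da(x,w(x),\theta)\,dx\Big|,\qquad \Phi(\theta,\lambda)=\int_D\max_{y\in Y}\lambda\cdot a(x,y,\theta)\,dx .$$
By (F1), the minimum is attained and
$$\Delta(\theta)=\max_{|\lambda|\le1}\big(-\Phi(\theta,\lambda)\big). \tag{A.3}$$
The function $\Phi$ has the form considered in Lemma 2. Hence $\Delta$ is definable in $\mathbb R_{\rm an,exp}$. It is Lipschitz, and the hypothesis says that
$$\Delta(\theta)=0\ \Longrightarrow\ P(\theta)=0. \tag{A.4}$$

For small $s>0$ let $\mu(s)=\min\{\Delta(\theta):\theta\in\Theta,\ |P(\theta)|\ge s\}$. This function is positive, nondecreasing and definable. If some $N$ satisfies $\mu(s)\ge s^N$ for all small $s$, then $|P|^N\le C\Delta$ on $\Theta$, as required.

Suppose that there is no such $N$. By o-minimality, for each $N$ we have $\mu(s)<s^N$ on an interval $(0,s_N)$. By transfer, $\mu(t)\in\mathfrak m$. So there is a point $\theta$ in the extension of $\Theta$ with
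$$|P(\theta)|\ge t,\qquad\Delta(\theta)\in\mathfrak m .$$
Use Lemma 1 to write $\theta=\theta^0+\theta^1$, with coordinates in $\mathbb F$ and $\mathfrak m$ respectively. By part 2 of that lemma, $\theta^0$ satisfies the inequalities defining the box $\Theta$. Since $P$ and $\Delta$ are Lipschitz on $\Theta$, we have $P(\theta^0)\ne0$ and $\Delta(\theta^0)\in\mathfrak m$.

For $\lambda\in\mathbb F^k$, formula (A.3) gives $\Phi(\theta^0,\lambda)\ge-|\lambda|\Delta(\theta^0)$. The left side lies in $\mathbb F$ and the right side in $\mathfrak m$. Thus $\Phi(\theta^0,\cdot)\ge0$ on $\mathbb F^k$, and by Lemma 2 on $\mathbb T^k$. Now (A.3) gives $\Delta(\theta^0)=0$. This contradicts the transfer of (A.4). ∎

### A.3 Proof of Theorem 1

For $\zeta=(z,z')\in\mathbb R^{2n}$ and $\theta=(c,c',\tau)\in\mathbb R^{2r+1}$, define
$$a(x,\zeta,\theta)=\begin{pmatrix}\psi(x,z,c)-c\\ \psi(x,z',c')-c'\\ |z-z'|_1-\tau\\ |g(z,\beta_c(x))-g(z',\beta_{c'}(x))|_1\end{pmatrix}\in\mathbb R^k,\qquad k=2r+2. \tag{A.5}$$
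For $w=(u,v)$ put $\theta_w=(\mathbf c(u),\mathbf c(v),\|u-v\|_1)$. By (2.2), the first three blocks of $\int_Da(x,w(x),\theta)\,dx$ vanish exactly when $\theta=\theta_w$. In that case
$$\Big|\int_Da(x,w(x),\theta_w)\,dx\Big|=\|G(u)-G(v)\|_1 . \tag{A.6}$$

Let $Y=Z\times Z$, and let $\Theta$ be a box containing $\theta_w$ for all $u,v\in\mathcal U_Z$. On $D\times Y\times\Theta$, the arguments of all activations are bounded. So $a$ is bounded and subanalytic there. It is also continuous in $\zeta$ and uniformly Lipschitz in $\theta$.

If $\int_Da(x,w,\theta)\,dx=0$, then $\theta=\theta_w$ and $G(u)=G(v)$. Injectivity gives $\tau=0$. Proposition 1 with $P(\theta)=\tau$, together with (A.6), yields
$$\|u-v\|_1^N\le C\|G(u)-G(v)\|_1\le C\|G(u)-G(v)\|.$$
Since $\|u-v\|^2\le C\|u-v\|_1$ on $\mathcal U_Z$, estimate (2.3) holds with $\alpha=1/(2N)$. ∎

## B Details of Section 3

### B.1 Proof of Proposition 2

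The measure space $(D,dx)$ is isomorphic to $[0,1]$. Pulling back the dyadic partitions gives partitions of $D$ into $J=2^j$ cells of equal measure. Let $S_J$ be the corresponding space of step functions and $P_J$ the orthogonal projection onto it, applied to each channel. Then $P_J\to I$ strongly, hence uniformly on compact sets.

If $u\in S_J^n$, then $g(u,P_JB(u))\in S_J^m$. By (2.1) and the precompactness of $B(\mathcal B_R)$, for each fixed $R$ we have
$$\varepsilon_J:=\sup_{u\in S_J^n\cap\mathcal B_R}\|(I-P_J)G(u)\|\le\operatorname{Lip}(g)\sup_{u\in\mathcal B_R}\|(I-P_J)B(u)\|\longrightarrow0. \tag{B.1}$$

*Part 1.* Suppose that $m<n$, and take $R=\sqrt n$. Identify $S_J^n\cap\mathcal U_Z$ with the cube $[-1,1]^{Jn}$, and let $X$ be its $Jm$-dimensional skeleton. The set $X$ is symmetric, avoids $0$, and is $(Jm-1)$-connected. So it receives an odd continuous map from the $Jm$-sphere (Matoušek, 2003, Section 5.3).

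By the Borsuk–Ulam theorem, the odd map $w\mapsto P_JG(w)-P_JG(-w)$ from $X$ to $S_J^m\cong\mathbb R^{Jm}$ has a zero $w_J$. At least $J(n-m)$ coordinates of $w_J$ equal $\pm1$, so $\|w_J\|\ge1$. But $\|G(w_J)-G(-w_J)\|\le2\varepsilon_J\to0$, contradicting stability.

*Part 2.* Fix $u_0$ and $\rho>0$, and take $R=\|u_0\|+\rho$. By stability there is $\delta>0$ such that $\|G(u)-G(v)\|\ge\delta$ whenever $u,v\in\mathcal B_R$ and $\|u-v\|\ge\rho$. On the ball $\{w\in S_J^n:\|w\|\le\rho\}$ define
$$F(w)=P_JG(P_Ju_0+w),\qquad F_s(w)=F\Big(\frac{w}{1+s}\Big)-F\Big(\frac{-sw}{1+s}\Big),\quad s\in[0,1].$$
If $\|w\|=\rho$, the two arguments are at distance $\rho$, so $\|F_s(w)\|\ge\delta-2\varepsilon_J$. This is positive for large $J$. The map $F_1$ is odd, so it has odd degree by Borsuk's theorem. The same holds for $F_0=F-F(0)$. Hence the image of $F$ contains the open ball in $S_J^n$ of radius $\delta-2\varepsilon_J$ about $F(0)$.

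Let $\|f-G(u_0)\|<\delta$. For large $J$ this ball contains $P_Jf$. So there is $u_J\in S_J^n$ with $\|u_J-P_Ju_0\|\le\rho$ and $P_JG(u_J)=P_Jf$. By (B.1), $G(u_J)\to f$. Stability makes $(u_J)$ a Cauchy sequence. Its limit $u$ satisfies $G(u)=f$ and $\|u-u_0\|\le\rho$. Thus $G$ is open.

If $G$ is norm-coercive and $G(u_k)$ converges, then $(u_k)$ is bounded, hence Cauchy. So the range is closed as well as open, and $G$ is onto. Stability also implies injectivity, so $G$ is a homeomorphism. ∎

### B.2 Young measures and approximate collisions

A *Young measure* is a probability measure $\pi$ on $D\times\mathbb R^j$ with first marginal $dx$. We use two standard facts about integrands $F(x,y)$ that are measurable in $x$, continuous in $y$, and take values in a Euclidean space.

**(F5)** (Lyapunov's theorem for Young measures; Balder, 2000.) If $F$ is $\pi$-integrable, there is a measurable $w:D\to\mathbb R^j$ with $\int_DF(x,w(x))\,dx=\int F\,d\pi$.

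**(F6)** (Ball, 1989.) A bounded sequence in $L^2(D)^j$ has a subsequence $(w_k)$ and a Young measure $\pi$ with finite second moment such that $\int_DF(x,w_k)\,dx\to\int F\,d\pi$ whenever $F(\cdot,w_k)$ is uniformly integrable.

Let $p$ and $q$ denote the lists of all $p_{\ell j}$ and $q_{\ell j}$. Since the maps $z_\ell$ are Lipschitz,
$$\begin{aligned}|\psi(x,z,c)|&\le C|q(x)|\big(1+|z|+|\beta_c(x)|\big),\\ |\psi(x,z,c)-\psi(x,z,c')|&\le C|q(x)||p(x)||c-c'|.\end{aligned} \tag{B.2}$$

**Lemma 3.** Let $G$ be finite-rank and injective on $L^2(D)^n$.

1. Let $\pi$ be a Young measure on $D\times\mathbb R^n\times\mathbb R^n$ with finite second moment. Suppose that
$$c=\int\psi(x,z,c)\,d\pi,\qquad c'=\int\psi(x,z',c')\,d\pi,\qquad g(z,\beta_c(x))=g(z',\beta_{c'}(x))\quad\pi\text{-a.e.}$$
Then $c=c'$, and $z=z'$ holds $\pi$-almost everywhere.
2. If $u_k,v_k\in\mathcal B_R$ and $\|G(u_k)-G(v_k)\|\to0$, then $\|u_k-v_k\|_1+|\mathbf c(u_k)-\mathbf c(v_k)|\to0$.

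*Proof.* For part 1, put $\tau=\int|z-z'|_1\,d\pi$ and $\theta=(c,c',\tau)$. The integrand $a$ of (A.5) is $\pi$-integrable by (B.2), and its integral is zero. Apply (F5) to $a$ together with $|z|^2+|z'|^2$. We obtain $u,v\in L^2(D)^n$ with
$$\mathbf c(u)=c,\qquad \mathbf c(v)=c',\qquad \|u-v\|_1=\tau,\qquad G(u)=G(v).$$
Injectivity gives $u=v$, so $c=c'$ and $\tau=0$.

For part 2, every subsequence has a further subsequence along which $\mathbf c(u_k)\to c$, $\mathbf c(v_k)\to c'$, and $(u_k,v_k)$ generates a Young measure $\pi$. By (2.2) and (B.2),
$$\int_D\psi(x,u_k,c)\,dx\to c,\qquad\int_D\psi(x,v_k,c')\,dx\to c'.$$
By (2.1), we also have $\|g(u_k,\beta_c)-g(v_k,\beta_{c'})\|\to0$.

Each of these integrands, and also $|u_k-v_k|_1$, is dominated by a fixed $L^2$ function times a bounded sequence in $L^2$. They are therefore uniformly integrable. By (F6), part 1 applies to $\pi$. Hence $c=c'$ and $\|u_k-v_k\|_1\to\int|z-z'|_1\,d\pi=0$. ∎

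### B.3 Proof of Proposition 3

**Lemma 4.** Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, and affine on each of finitely many $n$-dimensional closed convex polyhedra covering $\mathbb R^n$, with linear parts $A_i$. If $F$ is injective outside a null set, then all $A_i$ are invertible, $F$ is bijective, and $\operatorname{Lip}(F^{-1})\le\max_i\|A_i^{-1}\|$.

*Proof.* A singular $A_i$ would contradict the hypothesis, by Fubini's theorem along its kernel. So $F$ is finite-to-one. Since $F$ maps null sets to null sets, almost every $y$ has at most one preimage, and that preimage is interior to a piece.

Fix $z$, and let $U$ be a ball about $z$ whose closure contains no other preimage of $F(z)$. The degree $\deg(F,U,y)$ is constant for $y$ in a small ball $U'$ about $F(z)$. The set $F(U)\cap U'$ has positive measure, so this degree is $\pm1$. Hence $U'\subset F(U)$, and $F$ is open.

Two distinct points with the same image would now give an open set of values with two preimages. So $F$ is injective. Its range is open and is a finite union of closed polyhedra, so it is $\mathbb R^n$. The inverse is continuous and piecewise affine with linear parts $A_i^{-1}$, which gives the bound. ∎

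The map $g$ is piecewise affine jointly in $(z,\beta)$. So the linear parts of $g(\cdot,\beta)$ belong to a finite set independent of $\beta$. Let
$$\Omega=\{\beta\in\mathbb R^M: g(\cdot,\beta)\text{ is injective}\}.$$
By Lemma 4, there is $\kappa>0$ such that $\beta\in\Omega$ if and only if $|g(z,\beta)-g(z',\beta)|\ge\kappa|z-z'|$ for all $z,z'$. In that case $g(\cdot,\beta)$ is bijective. In particular, $\Omega$ is closed. It remains to show that $B(u)(x)\in\Omega$ for almost every $x$.

We mix the input with a small amount of noise of full support. Fix $u$ and $\eta\in(0,1)$. Let $X$ be uniform on $D$, and let $\Xi$ be an independent standard Gaussian vector in $\mathbb R^n$. By the triangular structure of $\psi$, the equation
$$c=(1-\eta)\int_D\psi(x,u(x),c)\,dx+\eta\,\mathbb E\,\psi(X,\Xi,c)$$
has a unique solution $c^\eta$. By (B.2) and induction over the layers, $c^\eta\to\mathbf c(u)$ as $\eta\to0$.

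Put $T=(X,g(\Xi,\beta_{c^\eta}(X)))$, and let $\Xi'$ be a conditionally independent copy of $\Xi$ given $T$. Then $(X,\Xi')$ has the same law as $(X,\Xi)$, and $g(\Xi',\beta_{c^\eta}(X))=g(\Xi,\beta_{c^\eta}(X))$ almost surely. So the Young measure
$$\pi=(1-\eta)\operatorname{Law}(X,u(X),u(X))+\eta\operatorname{Law}(X,\Xi,\Xi')$$
satisfies the hypotheses of Lemma 3(1) with $c=c'=c^\eta$. Therefore $\Xi=\Xi'$ almost surely, which means that $\Xi$ is almost surely a measurable function of $T$.

By Fubini's theorem, for almost every $x$ the map $g(\cdot,\beta_{c^\eta}(x))$ is injective outside a null set. By Lemma 4, $\beta_{c^\eta}(x)\in\Omega$. Let $\eta\to0$ along a sequence. Since $\Omega$ is closed, $B(u)(x)\in\Omega$ almost everywhere.

Finally,
$$\kappa\|u-v\|\le\|g(u,B(u))-g(v,B(u))\|\le\|G(u)-G(v)\|+\operatorname{Lip}(g)\,\|\beta_{\mathbf c(u)}-\beta_{\mathbf c(v)}\|,$$
which gives (3.1). ∎

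### B.4 Proof of Theorem 2

By Lemma 3(2), $G$ is stable on $\mathcal U_Z$ for every compact $Z$. So $m\ge n$ by Proposition 2(1).

Now let $m=n$ and let $G$ be piecewise affine. Lemma 3(2) and (3.1) show that $G$ is stable on every $\mathcal B_R$. Parts 1 and 2 follow from Proposition 2(2).

For part 3, let $G$ also be tame and fix $R$. Take $a$ from (A.5), and let $\Theta$ be a box containing $\theta_w$ for all $w=(u,v)$ with $u,v\in\mathcal B_R$. The constants below depend only on $G$ and $R$.

The entries of $a$ are built from piecewise affine functions of $(\zeta,\beta_c(x),\beta_{c'}(x))$. So for each $(x,\theta)$, the space $\mathbb R^{2n}$ is covered by polyhedra $\{\zeta:E_i\zeta\le e_i(x,\theta)\}$ on which
$$a(x,\zeta,\theta)=A_i(x)\zeta+a_i(x,\theta). \tag{B.3}$$
Here the $E_i$ form a fixed finite list of matrices, and $e_i,A_i,a_i$ are bounded and measurable.

*Step 1: an estimate with polynomial dependence on the pointwise bound.* For $|\zeta|\le1$ and $0<\eta\le1$, put $\tilde a(x,\zeta,\theta,\eta)=\eta\,a(x,\zeta/\eta,\theta)$. This function is subanalytic and uniformly Lipschitz in $\theta$. It is continuous in $(\zeta,\eta)$ and equals $A_i\zeta+\eta a_i$ where $E_i\zeta\le\eta e_i$. So it is bounded and uniformly Lipschitz in $(\zeta,\eta)$, and it extends to $\eta=0$ with the same properties.

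If an integral of $\tilde a$ vanishes and $\eta>0$, then $\tau=0$ by injectivity, as in Appendix A.3. Apply Proposition 1 on $\Theta\times[0,1]$ with $P=\eta\tau$. Writing $\rho=1/\eta$, we obtain $N$ such that
$$|\tau|^N\le C\rho^N\Big|\int_Da(x,\tilde w(x),\theta)\,dx\Big|\qquad\text{whenever }\rho\ge1,\ |\tilde w|\le\rho,\ \theta\in\Theta. \tag{B.4}$$

Simply truncating an $L^2$ function at height $\rho$ changes this integral by $O(1/\rho)$, which is too much. We will compensate for the removed part by rescaling the part that remains.

*Step 2: splitting off the unbounded part.* A nonempty polyhedron $\{E\zeta\le e\}$ is the sum of the cone $\{E\zeta\le0\}$ and the convex hull of one point from each minimal face (Schrijver, 1986, Chapter 8). Each minimal face is the solution set of a subsystem $E'\zeta=e'$. So these points can be chosen with norm at most $C_E|e|$.

Fix $u,v\in\mathcal B_R$, and set $w=(u,v)$ and $\theta=\theta_w$. For each $x$, take the first polyhedron containing $w(x)$. Write $w(x)=w_0(x)+w_1(x)$, with $w_0(x)$ in that polyhedron and $w_1(x)$ in its cone. Choosing $w_0(x)$ of least norm makes the splitting measurable and gives $|w_0|\le C$ and $\|w_1\|\le C$. By (B.3), there is a measurable $\xi:D\to\mathbb R^k$ with
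$$a(x,w_0+sw_1,\theta)=a(x,w_0,\theta)+s\,\xi(x)\quad\text{for all }s\ge0,\qquad|\xi|\le C|w_1|. \tag{B.5}$$

Let $D_\rho=\{|w_1|\le\rho\}$, and interpret $\xi/|\xi|$ as $0$ where $\xi=0$. Define
$$Q=\int_D\frac{\xi\xi^\top}{|\xi|}\,dx,\qquad Q_\rho=\int_{D_\rho}\frac{\xi\xi^\top}{|\xi|}\,dx,\qquad T_\rho=\int_{D\setminus D_\rho}\xi\,dx .$$
Since $\int_{D\setminus D_\rho}|w_1|\,dx\le\|w_1\|^2/\rho$, we have
$$\|Q-Q_\rho\|+|T_\rho|\le C/\rho. \tag{B.6}$$

*Step 3: choosing the height in a spectral gap.* Suppose that $\|G(u)-G(v)\|_1\le\delta$, where $0<\delta<\delta_0$ and $\delta_0<1$ is a sufficiently small constant. Set
$$\rho_j=\delta^{-1/(2N(9N)^j)},\qquad j=0,\dots,k.$$
The $k+1$ intervals $[\rho_j^{-4N},\rho_j^{-1/2}]$ are disjoint, because $\rho_{j+1}^{-4N}=\rho_j^{-4/9}>\rho_j^{-1/2}$. One of them contains no eigenvalue of the $k\times k$ matrix $Q$. Let $\rho$ be the corresponding $\rho_j$. Then
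$$\delta\le\rho^{-2N},\qquad\rho^{-1}\le\delta^\alpha,\qquad\text{where }\alpha=\frac1{2N(9N)^k}.$$

Let $V$ be the span of the eigenvectors of $Q$ with eigenvalue greater than $\rho^{-1/2}$. The eigenvalues on $V^\perp$ are less than $\rho^{-4N}$. By (B.6), for small $\delta_0$ we have $\lambda\cdot Q_\rho\lambda\ge\frac12\rho^{-1/2}|\lambda|^2$ on $V$. Hence there is $\lambda\in V$ with
$$Q_\rho\lambda-T_\rho\in V^\perp,\qquad|\lambda|\le2\rho^{1/2}|T_\rho|\le1 .$$

*Step 4: compensated truncation.* Put $s(x)=1+\lambda\cdot\xi(x)/|\xi(x)|$ on $D_\rho$, and $s(x)=0$ elsewhere. Then $0\le s\le2$, and $\tilde w=w_0+sw_1$ satisfies $|\tilde w|\le3\rho$ for small $\delta_0$. By (B.5),
$$\int_D\big[a(x,\tilde w,\theta)-a(x,w,\theta)\big]\,dx=\int_D(s-1)\xi\,dx=Q_\rho\lambda-T_\rho\in V^\perp .$$
Let $\xi^\perp$ be the component of $\xi$ in $V^\perp$. Since $|s-1|\le1$, this vector has norm at most
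$$\int_D|\xi^\perp|\,dx\le\Big(\int_D|\xi|\,dx\Big)^{1/2}\big(\operatorname{tr}Q|_{V^\perp}\big)^{1/2}\le C\rho^{-2N}.$$
Combining this with (A.6) and (B.4) gives
$$\|u-v\|_1^N\le C\rho^N(\delta+\rho^{-2N})\le C\rho^{-N},$$
so $\|u-v\|_1\le C\delta^\alpha$.

Let $\delta$ decrease to $\|G(u)-G(v)\|_1$. If that quantity is at least $\delta_0$, the resulting bound holds after enlarging $C$. Thus $\|u-v\|_1\le C\|G(u)-G(v)\|^\alpha$ on $\mathcal B_R$.

Since $p$ and $q$ are bounded, every layer is Lipschitz in $L^1$, and $|\mathbf c(u)-\mathbf c(v)|\le C\|u-v\|_1$. Substituting into (3.1) and using that $G$ is bounded on $\mathcal B_R$ proves part 3. ∎

### B.5 Proof of Proposition 4

Let $(e_j)$ be an orthonormal basis of $L^2(D)$, chosen trigonometric if $D=(0,1)^d$. Let $\Pi_J$ project each channel onto the first $J$ basis functions. The set $\mathcal K\cup\bigcup_J\Pi_J\mathcal K$ is compact, so $\Pi_JG^+\Pi_J\to G^+$ uniformly on $\mathcal K$.

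By finite-dimensional universal approximation, there are $J$ and a ReLU network $\mathcal N$, acting on the first $J$ coefficients of the input and output, such that $\|\mathcal N(\Pi_Ju)-G^+(u)\|\le\varepsilon/2$ on $\mathcal K$.

Let $S$ exchange $e_j$ and $e_{J+j}$ for $j\le J$ and fix the other basis functions. Then $S^2=I$, $\Pi_JS\Pi_J=0$, and $S-I$ has finite rank. Let $\iota:\mathbb R^n\to\mathbb R^m$ append zeros, and define
$$G(u)=\mathcal N(\Pi_Ju)+\eta\,\iota Su .$$
This is a finite-rank neural operator: it stores the coefficients of $\Pi_Ju$ in constant channels and carries $u$ in identity channels. For small $\eta>0$, it is within $\varepsilon$ of $G^+$ on $\mathcal K$.

Since $\Pi_JSG(u)=\eta\,\iota\Pi_Ju$, the output determines $\Pi_Ju$, and then $Su$. So $G$ is injective. If $m=n$, every $f$ has the preimage
$$u=\eta^{-1}S\big(f-\mathcal N(\eta^{-1}\Pi_JSf)\big).\qquad∎$$

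## C Proof of Theorem 3

*Step 1: the pointwise inverse.* Let $\Omega$ and $\kappa$ be as in Appendix B.3. For $\beta\in\Omega$, let $g^\dagger(\cdot,\beta)$ be the inverse of $g(\cdot,\beta)$. On $\mathbb R^n\times\Omega$ we have
$$|g^\dagger(y,\beta)-g^\dagger(y',\beta')|\le\kappa^{-1}\big(|y-y'|+\operatorname{Lip}(g)|\beta-\beta'|\big).$$
Extend each coordinate to $\mathbb R^{n+M}$ by McShane's formula
$$g_i^\dagger(\zeta)=\inf\big\{g_i^\dagger(\zeta')+C|\zeta-\zeta'|_1:\ \zeta'\in\mathbb R^n\times\Omega\big\},$$
with $C$ sufficiently large.

The set $\Omega$ and the graph of this extension are defined by first-order formulas in linear inequalities. By Fourier–Motzkin elimination, the quantifiers can be removed. So $g^\dagger$ is continuous and piecewise affine with finitely many pieces. Every such map is exactly a ReLU network (Arora et al., 2018, Theorem 2.1).

*Step 2: testing candidates.* Fix $R$ and $\eta>0$. Choose an $\eta$-net $c_1,\dots,c_J$ inside the bounded set $\mathbf c(\mathcal B_R)$. For $f\in L^2(D)^n$ put
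$$U_j=g^\dagger(f,\beta_{c_j}),\qquad \epsilon_j=|\mathbf c(U_j)-c_j| .$$
By Proposition 3, $\beta_{c_j}(x)\in\Omega$ almost everywhere, so $g(U_j,\beta_{c_j})=f$.

Let $f=G(u)$ with $u\in\mathcal B_R$, and let $c=\mathbf c(u)$. Then $u=g^\dagger(f,\beta_c)$, so
$$\|U_j-u\|\le C|c_j-c|,\qquad\epsilon_j\le C_1|c_j-c|, \tag{C.1}$$
with constants independent of the net. In particular, all $U_j$ lie in a ball $\mathcal B_{R'}$, where $R'\ge R$ depends only on $G$ and $R$.

In the other direction,
$$\|G(U_j)-G(u)\|=\|g(U_j,\beta_{\mathbf c(U_j)})-g(U_j,\beta_{c_j})\|\le C\epsilon_j .$$
By Theorem 2, $G$ is stable on $\mathcal B_{R'}$. Hence there is a nondecreasing function $\omega$, independent of $u$ and of the net, with $\omega(s)\to0$ as $s\to0$ and
$$|c_j-c|\le\epsilon_j+C\|U_j-u\|\le\omega(\epsilon_j). \tag{C.2}$$

*Step 3: averaging.* Define
$$\chi_j=\max(2C_1\eta-\epsilon_j,0),\qquad\tilde c=\frac{\sum_j\chi_jc_j}{\max\big(\sum_j\chi_j,\ C_1\eta\big)} .$$
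By (C.1), some $\chi_j$ is at least $C_1\eta$. So $\tilde c$ is a convex combination of candidates with $\epsilon_j<2C_1\eta$. By (C.2), $|\tilde c-c|\le\omega(2C_1\eta)$.

The vector $\tilde c$ is a continuous function of $(\mathbf c(U_1),\dots,\mathbf c(U_J))$, which ranges over a bounded subset of $\mathbb R^{rJ}$. Approximate this function to within $\eta$ on that set by a ReLU network with one hidden layer, and call its output $\hat c$. Set
$$H(f)=g^\dagger(f,\beta_{\hat c}).$$
Then, for all $u\in\mathcal B_R$,
$$\|H(G(u))-u\|\le C|\hat c-c|\le C\big(\eta+\omega(2C_1\eta)\big).$$
This is at most $\varepsilon$ for small $\eta$.

*Step 4: the architecture.* The map $H$ carries $f$ in identity channels through four blocks.

1. Apply $J$ parallel copies of $g^\dagger$, with the functions $\beta_{c_j}$ entering as biases.
2. Apply $J$ parallel copies of $G$, and store each $\mathbf c(U_j)$ in constant channels using the kernels $q_{\ell i}(y)^\top$.
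3. Apply the network with one hidden layer to these channels.
4. Form $\beta_{\hat c}$ using the kernels $p_{\ell i}(x)$ and the biases $b_\ell$, and apply $g^\dagger$.

Each block is a finite-rank, piecewise affine neural operator built from the stated functions. Only the widths and weights depend on $R$ and $\varepsilon$, so the depth is fixed. ∎
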